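# Two trains are enough: limits of valid inequalities and reformulations for RECIFE-MILP

Claude

*Autonomous unpublished manuscript*

## Abstract

Pellegrini, Pesenti and Rodriguez strengthen the RECIFE-MILP train rescheduling model through valid inequalities and a reduction of the binary variables. Both tools act on one pair of trains at a time. In this paper, we show how far such a pairwise treatment can go, by studying two trains with one route each.

The decisive parameter is the separation time between the two utilizations of a track-circuit. Suppose that all separation times equal $\delta>0$, and let $p$ be the shortest running time. The problem is polynomial if $\delta\le 3p$. For every $\varepsilon>0$, deciding whether delays can be avoided is NP-complete with $\delta\le(3+\varepsilon)p$. With one positive value of the separation time the problem is always pseudo-polynomial, whereas with two values, one of them long, it is strongly NP-complete.

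Finally, allowing arbitrary separation times, we construct instances with $m$ common track-circuits on which every polynomial-size formulation of the convex hull of precedences and delays needs $\Omega(m)$ binary variables. On these instances, the known reduction is optimal up to a constant factor.

**Keywords:** transportation; train rescheduling; valid inequalities; extended formulations; two-job job shop; computational complexity

## 1 Introduction

When a delay brings trains into conflict, their routes, precedences and times must be revised quickly. RECIFE-MILP (Pellegrini et al., 2015) does so by solving a mixed-integer linear program (MILP) which describes the infrastructure at the level of track-circuits.

Pellegrini et al. (2017), hereafter PPR, improve this model in two ways. For each pair of trains, they derive valid inequalities in the route and precedence variables, and they keep precedence variables only for some representative track-circuits. On a real junction, their inequalities give all the facets of the two-train hull in the space of the binary variables. Yet adding the inequalities brings little computational benefit, and PPR propose to look for an oracle that selects them. Since their inequalities ignore timing, the ultimate goal of this approach would be an efficient description of a pair of trains *together with its delays*.

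The scheduling literature makes this goal look attainable. Two trains with fixed routes resemble a job shop with two jobs, which is a shortest path problem in the plane (Akers, 1956; Brucker, 1988). This method extends to non-regular objectives (Agnetis et al., 2001) and to machine unavailability (Aggoune, 2004). The hardness results we know require a third job (Sotskov and Shakhlevich, 1995), a choice of machines (Mati and Xie, 2004), or freedom in the order of the operations (Kis, 2002). Closest to our first construction, Agarwal et al. (2026) encode Partition in the travel times of two robots which choose their paths.

The aim of this work is to show that the goal is out of reach, even though our trains have no such choices. The obstacle is the *separation time* that clearing, release and formation impose between two utilizations of a track-circuit. Let $p$ be the shortest running time. For two trains with fixed routes and positive separation times, we obtain the following classification, which to our knowledge is new.

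| Separation times | Complexity | Theorem |
|---|---|---|
| one value, at most $3p$ | polynomial | 4 |
| one value, at most $(3+\varepsilon)p$ | NP-hard, even on planar infrastructures | 1 |
| one arbitrary value | pseudo-polynomial | 5 |
| two arbitrary values | strongly NP-hard | 2 |

On all our hard instances, the inequalities of PPR already describe the hull of the binary variables. Nevertheless, unless P = NP, no polynomially separable family of inequalities always yields a positive bound when delay is unavoidable. With arbitrary separation times, we also prove an unconditional result (Theorem 3). In the worst case, a polynomial-size formulation that preserves the hull of precedences and delays saves at most a constant factor of the binary variables used by PPR.

Section 2 specializes the model to two trains, and Section 3 presents our basic construction. Sections 4 and 5 derive the limits of valid inequalities and of variable reduction. Section 6 gives the matching algorithms, and Section 7 concludes.

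## 2 RECIFE-MILP model for two trains

We consider trains 1 and 2, with different rolling stock and one route each. A track-circuit is *common* if it lies on both routes, and *private* otherwise. We use the following notation:

- $(i,j)\equiv$ $j$-th *event* of train $i$, namely the entry into its $j$-th track-circuit if $1\le j<L_i$, and the exit from the infrastructure if $j=L_i$;
- $r(i,j)\equiv$ earliest time allowed for the event, given the initial time and the scheduled departures;
- $p(i,j)\equiv$ running time of the $j$-th track-circuit, including any minimum dwell time, with $p=\min p(i,j)$;
- $b_i(c)<e_i(c)\equiv$ indices of the events at which train $i$ *reserves* and *releases* the common track-circuit $c$;
- $\delta_i(c)\equiv$ separation time on $c$ when train $i$ passes first.

The last two items come from Constraints (4), (11) and (12) of PPR. By these constraints, a utilization starts at a fixed offset from one event and ends at a fixed offset from a later one. The separation time collects the end offset of the first train and the start offset of the second. For trains shorter than the track-circuits, it is a sum of clearing, release and formation times.

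The variables are the event times $o(i,j)$, the delays $D_i\ge0$, and a binary $y_c$ for each common track-circuit, equal to 1 if train 1 passes first. We minimize $w_1D_1+w_2D_2$, with non-negative weights, subject to

$$o(i,j)\ge r(i,j),\qquad o(i,j+1)\ge o(i,j)+p(i,j),\qquad D_i\ge o(i,L_i)-sched_i, \tag{1}$$

$$\begin{aligned}y_c=1&\ \Rightarrow\ o(2,b_2(c))\ge o(1,e_1(c))+\delta_1(c),\\ y_c=0&\ \Rightarrow\ o(1,b_1(c))\ge o(2,e_2(c))+\delta_2(c).\end{aligned} \tag{2}$$

Here, $sched_i$ is the earliest exit time of train $i$ running alone. All data are non-negative integers, and running and separation times are positive.

As in the alternative graph of Mascis and Pacciarelli (2002), we view the constraints between events as arcs. Those from (2) are *cross arcs*. A vector $y$ is feasible exactly when its graph is acyclic, and it then has an earliest schedule. We assume that the big-$M$ constant excludes no earliest schedule. In particular, deciding whether the optimum is zero belongs to NP.

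Our lower bounds use only *elementary* instances, which have the following properties:

- both weights are 1;
- each block section is a single track-circuit, which is its own reference;
- the trains are shorter than every track-circuit;
- no two common track-circuits are consecutive on a route.

Thus $b_i(c)$ is the entry into $c$, and $e_i(c)=b_i(c)+1$. Through the release time, we can give each common track-circuit any positive separation time, equal for the two trains.

## 3 Fundamentals of precedence and timing decisions

We first observe that, for elementary instances, nothing remains to be done in the space of the binary variables.

**Lemma 1** *In an elementary instance, the convex hull of the feasible vectors $y$ is given by $0\le y\le1$ and the inequalities $y_{c'}\le y_c$, where train 1 meets $c$ before $c'$ and train 2 meets $c'$ before $c$.*

**Proof.** These inequalities are valid by Condition 4 of Lemma 1 of PPR. The system is totally unimodular, so it suffices to show that every infeasible binary $y$ violates it.

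Take a cycle in the graph of $y$, and its last event along route 1. The cycle leaves this event by the cross arc of some $c'$ with $y_{c'}=1$. It next returns to train 1 by the cross arc of some $c$ with $y_c=0$. Hence $b_2(c')\le b_2(c)+1$ and $b_1(c)\le b_1(c')+1$. Since $c$ and $c'$ are distinct and not consecutive, $c'$ precedes $c$ on route 2 and follows it on route 1. So $y$ violates $y_{c'}\le y_c$. □

All these inequalities belong to family (26) of PPR. We now show that the delays can encode much more.

A *walk system* consists of non-negative integer step lengths $a_1,\dots,a_n$ and a set of *checks* $(j,k,\theta)$, with $0\le j<k\le n$ and $\theta\in\{0,1\}$. For $z\in\{-1,1\}^n$, let $S_j=z_1a_1+\dots+z_ja_j$, with $S_0=0$. We say that $z$ *solves* the system if

$$S_n=0\qquad\text{and}\qquad |S_j+S_k|\le\theta\quad\text{for every check }(j,k,\theta).$$

Given a walk system and an integer $\kappa\ge1$, we build an elementary instance with the parameters

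$$\eta=1+2\sum_j a_j,\qquad p=\kappa\eta,\qquad \delta=3p+\eta,\qquad g=4p+2\eta,\qquad \Lambda=(n+1)g.$$

Both trains may start at time 0. The *nominal* time of an event is the sum of the running times preceding it. Its *lateness* is its actual time minus its nominal time. Lateness is non-negative and never decreases along a route.

### 3.1 Stations

A *station with parameter $\alpha\ge0$* is a single track with two passing loops. It has three common track-circuits $A$, $C$, $B$, each with separation time $\delta$. The trains reach it at the same nominal time and traverse it in opposite directions:

| | 1st | 2nd | 3rd | 4th | 5th |
|---|---|---|---|---|---|
| train 1 | $A$ | private | $C$ | private | $B$ |
| train 2 | $B$ | private | $C$ | private | $A$ |
| running time | $\Lambda$ | $p$ | $p+\alpha$ | $p$ | $\Lambda$ |

The *sign* of the station is $z=1$ if train 2 is first on $C$, and $z=-1$ otherwise. Let $d_i$ and $d_i'$ be the lateness of train $i$ on entering and on leaving the station. Put $\Delta=d_1-d_2$ and $\Delta'=d'_1-d'_2$.

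**Lemma 2** *If $d_1,d_2<\Lambda$, then $d'_1+d'_2\ge d_1+d_2+g$. Equality can be attained with sign $z$ if and only if*

$$\alpha-\eta\le z\Delta\le 4p+\eta+\alpha, \tag{3}$$

*and equality implies*

$$\Delta'=-\Delta+z(4p+2\alpha). \tag{4}$$

**Proof.** Train 1 is first on $A$, since otherwise $d_1>\Lambda$. Likewise, train 2 is first on $B$. By symmetry, suppose that $z=1$. We measure time from the nominal entry into the station.

Train 2 leaves $C$ no earlier than $\Lambda+2p+\alpha+d_2$, while train 1 nominally enters $C$ at $\Lambda+p$. Train 1 leaves $A$ no earlier than $\Lambda+d_1$, while train 2 nominally enters $A$ at $\Lambda+3p+\alpha$. Therefore, (2) gives

$$d'_1\ge d_2+4p+\eta+\alpha,\qquad d'_2\ge d_1+\eta-\alpha. \tag{5}$$

The sum of these inequalities is the claimed bound. If it is tight, both are equalities. This gives (4), and the conditions $d'_i\ge d_i$ become (3).

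Conversely, suppose that (3) holds. Let train 1 wait only on the private track-circuit before $C$, and train 2 only on the one before $A$, until their lateness equals the right-hand sides of (5). The separations on $A$ and $C$ are then met exactly. The one on $B$ follows from the one on $C$. □

Thus both trains wait, and they exchange their lateness up to constants. Neither value is forgotten. In the classical two-job problem, by contrast, a job that waits loses all memory of its earlier delay.

### 3.2 Complete instance

Both routes traverse link 0, cell 1, link 1, …, cell $n$, link $n$, and one last private track-circuit.

- **Cells.** Cell $j$ consists of a station with parameter 0, a private track-circuit of running time $\Lambda-a_j$ for each train, and a station with parameter $a_j$. All cells have nominal duration $5\Lambda+6p$. The sign of a cell is that of its first station.

- **Links.** Let $h$ be the largest number of checks having the same first index or the same second index. In each link, each train traverses $4h+1$ track-circuits of running time $p$. Among the even-numbered ones, the first $h$ are available for checks that end at this link, and the last $h$ for checks that start there. All those not assigned to a check are private.

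- **Checks.** For each check $(j,k,\theta)$ and each train $i$, one common track-circuit is crossed by train $i$ in link $j$ and by the other train in link $k$. Let $N\ge\Lambda$ be the nominal time from the exit of train $i$ to the entry of the other train. The separation time is $N+(k-j)g-\theta$.

- **Stop.** Each train has a scheduled stop on the last track-circuit of link $n$, with zero minimum dwell time. The scheduled departure is $ng$ later than the nominal one.

Because of the stop, $D_i=0$ is possible exactly when the final lateness of train $i$ is at most $ng$. The instance is elementary, its shortest running time is $p$, and it can be built in polynomial time.

**Lemma 3** *There is a solution with $D_1=D_2=0$ and cell signs $z$ if and only if $z$ solves the walk system.*

**Proof.** In a solution without delay, every lateness is at most $ng<\Lambda$. Each of the $2n$ stations adds at least $g$ to $d_1+d_2$, and the final sum is at most $2ng$. Hence Lemma 2 is tight at every station, and no lateness arises elsewhere.

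We determine all such tight schedules, ignoring the checks and the stop for the moment. Suppose that the trains enter cell $j$ with $\Delta=2S_{j-1}$, so that $|\Delta|<\eta\le p$. Both signs satisfy (3) at the first station. With sign $z_j$, the trains leave it with

$$z_j\Delta'=4p-z_j\Delta\in[4p-\eta,\ 4p+\eta].$$

At the second station, sign $z_j$ therefore satisfies (3). Sign $-z_j$ does not, because $-4p+\eta<a_j-\eta$. By (4), the difference on leaving the cell is $\Delta+2z_ja_j=2S_j$. By induction, every $z$ has a tight schedule, and throughout link $j$ any such schedule has

$$d_1=jg+S_j,\qquad d_2=jg-S_j. \tag{6}$$

Both trains can leave the stop on time exactly when $S_n=0$. On the track-circuit of a check $(j,k,\theta)$, the train that crosses it in link $j$ must be first, since its lateness is below $\Lambda$. By (6), the two separation constraints of the check read

$$kg\mp S_k\ \ge\ jg\pm S_j+(k-j)g-\theta .$$

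Together, they state that $|S_j+S_k|\le\theta$. □

**Example 1** *Let $a=(1,1)$ and $\kappa=1$, with no checks. Then $p=5$, $\delta=20$ and $g=30$. For $z=(1,-1)$, the lateness after the four stations is $(25,5)$, $(31,29)$, $(34,56)$ and $(60,60)$. The timetable margin of 60 absorbs it exactly.*

## 4 Limits of valid inequalities

Without checks, a walk system is an instance of Partition. This gives our first result.

**Theorem 1** *Fix $\varepsilon>0$. Deciding whether an elementary two-train instance has optimum zero is NP-complete, even if the infrastructure is planar and all separation times have the same value $\delta\le(3+\varepsilon)p$.*

**Proof.** Partition, which is NP-complete (Karp, 1972), asks for signs with $\sum_j z_ja_j=0$. Apply Lemma 3 with no checks and $\kappa=\lceil1/\varepsilon\rceil$. All separation times equal $(3+1/\kappa)p$.

For planarity, draw the stations as the rungs of a ladder, placing $A$ alternately on the left and on the right. Between consecutive rungs, the two trains descend on opposite sides. □

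This reduction needs large numbers. Checks remove the need for them, and a single additional separation time suffices.

**Theorem 2** *Deciding whether an elementary two-train instance has optimum zero is strongly NP-complete, even if the separation times take only two values.*

**Proof.** Given triples of variables, it is NP-complete to decide whether the variables can receive values $\pm1$ so that no triple is constant (Schaefer, 1978). Add a new variable to each triple. The question becomes whether each of the resulting $t$ quadruples can have sum zero.

We arrange the steps of a walk system in consecutive *rows* of $W=8t$ steps, numbered from 0. The *value* of step $j$ in row $\rho$ is $(-1)^\rho z_ja_j$. All checks have the form $(j,j+W,0)$, and we include all those in which $j$ is a multiple of $W$. These say that every row sums to zero. A check $(\rho W+k,(\rho+1)W+k,0)$ then says that the first $k$ values have the same sum in rows $\rho$ and $\rho+1$. We call it a *tie after column $k$*.

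Divide the columns into $4t$ consecutive pairs, called *slots*, one for each occurrence of a variable. Initially, the occurrences are grouped by variable.

*Copying.* In row 0, a variable with $k$ occurrences has a block of $2k$ columns, with lengths $(k,0,\dots,0)$. Row 1 has lengths $(1,0)$ in every slot. We tie these rows after each block. The $k$ unit values of a block must sum to $\pm k$, so they are equal. Their common value is that of the variable.

*Exchanging.* To exchange two adjacent slots, we append four rows. On the four columns concerned, the lengths change as

$$(1,0,1,0)\to(3,2,1,0)\to(3,1,2,0)\to(1,3,2,0)\to(1,0,1,0),$$

and all other lengths stay the same. Each arrow changes two adjacent columns. We tie its two rows after every column except the first of those two. This preserves the sum of the two values, and each of the other values. When $a\ne a'$, a sum $\pm a\pm a'$ determines both of its terms. Hence, for any $\xi,\xi'\in\{-1,1\}$, the ties allow exactly the sequence of values

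$$(\xi,0,\xi',0)\to(3\xi,-2\xi,\xi',0)\to(3\xi,\xi',-2\xi,0)\to(\xi',3\xi,-2\xi,0)\to(\xi',0,\xi,0).$$

With $O(t^2)$ exchanges, we group the occurrences by quadruple.

*Testing.* We append a row of zero lengths, tied to the previous row after every eighth column. This requires each quadruple to sum to zero.

Thus a solution of the walk system gives a satisfying assignment. Conversely, a satisfying assignment determines values that respect all the ties. Its occurrences sum to zero, so every row does too.

There are $O(t^3)$ steps, each of length at most $4t$. With $\kappa=1$, all numbers in the instance are therefore polynomial in $t$. Finally, $h=1$, all checks span $W$ cells, and neither cells nor links vary in duration. So all the track-circuits of checks have the same separation time. Lemma 3 completes the proof. □

These theorems limit every oracle, including those whose inequalities involve times and delays.

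**Corollary 1** *Consider any family of valid inequalities for RECIFE-MILP which has polynomial encoding length and can be separated in polynomial time. Unless P = NP, each of the classes in Theorems 1 and 2 contains an instance with positive optimum on which the linear relaxation, strengthened by the whole family, has value zero.*

**Proof.** The strengthened relaxation can be solved in polynomial time (Grötschel et al., 1988), and its value lies between zero and the optimum. If it were positive whenever the optimum is, it would decide an NP-complete problem. □

The constructions also apply to the ordinary job shop. Remove the stop, and ask whether the makespan can exceed its nominal value by at most $ng$. Inequalities (5) do not rely on blocking, and the schedules we construct wait only on private track-circuits. Thus two jobs, each visiting every machine at most once, give an NP-hard problem when all machines need the same changeover time between operations. With two changeover times, the problem is strongly NP-hard.

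## 5 Limits of binary variables reduction

Let $X$ be the convex hull of the vectors $(y,D_1,D_2)$ of the feasible solutions. A *$(q,s)$-formulation* of $X$ consists of $s$ linear inequalities and any number of equations, in $q$ binary and any number of continuous variables. We require that some affine image of its feasible set have convex hull $X$. This follows the notion of mixed-integer extended formulation used by Cevallos et al. (2018). The binary variables need not represent precedences, and only the hull must be reproduced.

For a polytope, the least $s$ possible with $q=0$ is its *extension complexity*. We use the following result of Pelleriti and Pokutta (2026, Main Theorem 4): for every sufficiently large $\nu$, there is a graph with $\nu$ vertices and degree bounded by an absolute constant whose stable set polytope has extension complexity $2^{\Omega(\nu)}$.

**Theorem 3** *There are a constant $\gamma>0$ and elementary two-train instances with an arbitrarily large number $m$ of common track-circuits, $O(m)$ track-circuits in total, and all time data $O(m^3)$, such that every $(q,s)$-formulation of $X$ satisfies*

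$$q+\log_2(s+1)\ge\gamma m .$$

**Proof.** Let $G$ be one of the above graphs. Our walk system has a block of steps $(2,2)$ for each vertex, followed by a block $(1,2,1,1,1)$ for each edge. A check with $\theta=0$ joins the two ends of every block. Hence the walk returns to zero after each block.

Let $2\xi_v$ be the position of the walk in the middle of the block of vertex $v$. For an edge $uv$, we add two checks with $\theta=1$. They join the middles of the blocks of $u$ and $v$ to the positions after the first and the second step of the edge block, respectively.

If these two steps have signs $z$ and $z'$, the checks read

$$|2\xi_u+z|\le1,\qquad |2\xi_v+z+2z'|\le1 .$$

They hold exactly when $z=-\xi_u$ and $z'=-\xi_v$.

We restrict attention to solutions in which the third step of every edge block has sign $-1$. The last three steps of the block can then sum to $-3$, $-1$ or $1$. They can bring the walk back from $-\xi_u-2\xi_v$ to zero if and only if $\xi_u$ and $\xi_v$ are not both 1. Thus the sets $\{v:\xi_v=1\}$ given by these solutions are exactly the stable sets of $G$.

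Build the instance of Section 3 with $\kappa=1$. Since the degree is bounded, we have $h=O(1)$ and $m=\Theta(\nu)$. Moreover, $g=O(\nu)$ and $\Lambda=O(\nu^2)$, so the size and time bounds hold.

Each cell sign equals $1-2y_c$ for one track-circuit $c$. Therefore, the equations $D_1=D_2=0$ and our sign restrictions define a bounded face $F$ of $X$. By Lemma 3, the stable set polytope of $G$ is an affine image of $F$.

Now take a $(q,s)$-formulation and add the equations of $F$. Since $F$ is a face, we obtain a formulation of $F$. Fixing the binary variables in all possible ways expresses $F$ as the convex hull of at most $2^q$ polytopes, each of extension complexity at most $s$. By the disjunctive formulation of Balas (1998), $F$ has extension complexity at most $2^q(s+1)$. Hence $2^q(s+1)\ge2^{\Omega(\nu)}$. □

The earlier bound $2^{\Omega(\nu/\log\nu)}$ of Göös et al. (2018), also for bounded degree, gives the same theorem with $\gamma m/\log m$ in place of $\gamma m$.

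On these instances, the boosted model of PPR has at most $m$ precedence variables and $O(m)$ constraints. No formulation of $X$ of size $2^{o(m)}$ reduces the number of binary variables by more than a constant factor. Setting $q=0$ also shows the cost of timing. By Lemma 1, $O(m^2)$ inequalities describe the precedences. Once the two delays are included, $2^{\Omega(m)}$ are needed, even with auxiliary variables.

For reformulations that preserve only the optimal value, we obtain a conditional counterpart.

**Corollary 2** *Under the Exponential Time Hypothesis, no polynomial-time algorithm turns every instance of Theorem 1 with $m$ common track-circuits into a mixed-binary linear program with $o(m)$ binary variables and the same optimum.*

**Proof.** A Partition instance with $n$ numbers gives $m=6n$. Enumerating the binary variables would solve it in time $2^{o(n)}$ times a polynomial in the input length. The hypothesis excludes such an algorithm (Jansen et al., 2016). □

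## 6 Cases with a uniform separation time

We now show that, unless P = NP, neither the constant 3 in Theorem 1 nor the number of values in Theorem 2 can be lowered. Throughout this section, all separation times equal $\delta>0$. The instances need not be elementary, and alternative routes can be handled by enumerating the route pairs. We write $L=L_1+L_2$.

### 6.1 Partial plans

The *cut* $(u,v)$ consists of the first $u$ events of train 1 and the first $v$ events of train 2. A train *holds* a track-circuit at a cut if it has reserved it but not released it.

We build *plans* from the empty cut by adding one event at a time. The next event of a train may be added unless it reserves a track-circuit held by the other train. The first train to reserve a track-circuit has precedence on it. Thus the new event receives a cross arc for each track-circuit that it reserves and that the other train has already released.

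Both the possibility of adding an event and the arcs it receives depend only on the current cut. We identify plans with the same cut and precedences. The plans on the full cut are exactly the feasible vectors $y$.

A *prefix* of a plan is a cut that contains all the predecessors of its events. A plan can be rebuilt from any of its prefixes by adding events in a topological order. We denote by $\tau(f)$ the earliest time of event $f$ in a plan. Later additions do not change it.

**Lemma 4** *Let two plans on a cut $K$ both have the cut $K_0$ as a prefix. Starting from $K_0$, add events as long as the resulting cut is a prefix of both. If this process stops at $(u,v)\ne K$, the plans can be named $\pi_1$ and $\pi_2$ so that:*

- *$(u+1,v)$ is a prefix of $\pi_1$, and $\pi_1$ has an arc $(1,e)\to(2,v+1)$ with $e\ge u+2$;*
- *$(u,v+1)$ is a prefix of $\pi_2$, and $\pi_2$ has an arc $(2,e')\to(1,u+1)$ with $e'\ge v+2$.*

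**Proof.** Each plan has a next event, but they have none in common. This fixes their names.

As $(u,v+1)$ is not a prefix of $\pi_1$, some track-circuit $c$ gives an arc $(1,e_1(c))\to(2,v+1)$ in $\pi_1$ with $e_1(c)>u$. Train 1 does not hold $c$ at $(u,v)$, since $\pi_2$ can add $(2,v+1)$ there. Hence $u<b_1(c)<e_1(c)$. The second statement is symmetric. □

### 6.2 Short separation time

We adapt the obstacle corners of the Akers–Brucker method. A prefix $(u,v)$ with $u,v\ge1$ is a *restart of type 1* if

$$\tau(2,v)=\tau(1,u)+\delta\qquad\text{and}\qquad\tau(2,v-1)+\delta\le\tau(1,u)+p, \tag{7}$$

where the second condition is void for $v=1$. Its *value* is $\tau(1,u)$. Type 2 is defined symmetrically.

By (7), every arc that leaves a restart from an event other than $(1,u)$ and $(2,v)$ is redundant. Hence, for a given cut, type and sequence of later additions, the exit times are non-decreasing functions of the value alone.

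**Theorem 4** *If all separation times equal $\delta$, with $0<\delta\le3p$, the two-train problem can be solved in polynomial time.*

**Proof.** Fix a plan on a cut $K_0$. Call an extension of it *clean* if none of its prefixes strictly containing $K_0$ is a restart. We claim that each cut carries at most one clean extension.

Otherwise, apply Lemma 4 to two of them. They coincide on $(u,v)$. Let $T_1$ be the time of $(1,u+1)$ in $\pi_1$, and $T_2$ the time of $(2,v+1)$ in $\pi_2$. By symmetry, suppose that $T_1\ge T_2$.

In $\pi_1$, take the largest $e$ with an arc $(1,e)\to(2,v+1)$. The cut $(e,v+1)$ consists of $(2,v+1)$ and its ancestors, so it is a prefix. Since $e\ge u+2$, we have $\tau(1,e)\ge T_2+p$. Constraints (1) alone allow $(2,v+1)$ to occur at time $T_2$. Therefore,

$$\tau(2,v+1)=\tau(1,e)+\delta,\qquad \tau(2,v)+\delta\le(T_2-p)+3p\le\tau(1,e)+p .$$

Thus $(e,v+1)$ is a restart, a contradiction. This proves the claim.

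For each cut and type, the algorithm stores the plan of least value found so far whose whole cut is a restart of that type. It starts by storing the empty plan, and it processes the stored plans in order of cut size. From each, it generates all clean extensions, one event at a time. Whenever adding an event to a clean extension makes the whole cut a restart, the result is offered for storage. There are $O(L^2)$ plans to process, each with $O(L^2)$ clean extensions, so the running time is polynomial. The algorithm returns the best complete plan encountered.

For correctness, take an optimal plan that extends a stored plan on a cut $K_0$ as large as possible. If this extension is clean, the algorithm generates it. Otherwise, take a minimal restart $K'\supsetneq K_0$. The restriction of the optimal plan to $K'$ was offered for storage. Replacing it with the stored plan of the same cut and type preserves optimality, which contradicts the choice of $K_0$. □

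### 6.3 Arbitrary separation time

When $\delta/p$ is large, arbitrarily many past events can affect the future. We show that five times, together with a bounded number of indices, still determine them all.

In a plan, event $(i,j)$ is *dead* if a cross arc leaves some $(i,j')$ with $j'>j$. Otherwise, it is *live*. The live events of each train form a final segment of its events in the cut, and dead events remain dead. An arc from a dead event to an event added later is never tight. Indeed, another cross arc starts later on the same train and ends earlier on the other.

The *state* of a plan consists of its cut, its live events and their times. It determines the state after any addition. On the full cut, it determines the objective value.

**Theorem 5** *If all separation times have the same positive value, the two-train problem can be solved in pseudo-polynomial time.*

**Proof.** All earliest times are integers smaller than $H=1+\max r(i,j)+\sum p(i,j)+L\delta$. We show that there are at most $L^{O(1)}H^5$ reachable states. Generating them in order of cut size then solves the problem. The bound is immediate for states with at most four live events, so consider a plan on a cut $K$ with at least five.

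*Parents.* An event $f$ has at most two *candidates*: first, the previous event of its train; second, the latest tail of a cross arc into $f$. We omit the second if it is already dead when $f$ is added. Then $\tau(f)$ is the maximum of $r(f)$ and the bounds given by the candidates. The *parent* of $f$ is the first candidate that attains this maximum, if there is one. If a prefix contains the parent of $f$ but not $f$, the parent is live in that prefix.

From each live event of $K$, follow the chain of parents. For a prefix $K'$, let $Z(K')$ be the set of events at which these chains first meet $K'$. These events are live in $K'$. We have $Z(\emptyset)=\emptyset$ and $|Z(K)|\ge5$, and adding one event to $K'$ increases $|Z(K')|$ by at most one. Hence some prefix $K_0$ has $|Z(K_0)|=5$. Write $Z=Z(K_0)$, and stop the chains when they reach $Z$.

The *signature* of the plan consists of $K$, $K_0$, the set of live events of $K_0$, the set $Z$, and the five times on $Z$. There are $L^{O(1)}H^5$ signatures. It remains to prove that the signature determines the state.

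*Labels and colors.* Put $\lambda=\tau$ on $Z$ and $\lambda=-\infty$ on $K_0\setminus Z$. Outside $K_0$, compute $\lambda$ by the same recursion as $\tau$. Give the events of $Z$ five different colors, and leave the rest of $K_0$ uncolored. An event outside $K_0$ inherits the color of the first candidate that attains its label. It stays uncolored if there is no such candidate, or if that candidate is uncolored.

Clearly $\lambda\le\tau$. Every chain ends either in $Z$ or at an event $f\notin K_0$ with $\tau(f)=r(f)$. By induction from that end, $\lambda=\tau$ along the chain. Moreover, at each of its events outside $K_0$, the first candidate attaining the label is the parent. Thus each of the five colors fills a whole chain, from a live event of $K$ to $Z$.

*The circle.* For a prefix containing $K_0$, place its colored live events on a circle: those of train 1 in route order, then those of train 2 in route order. We claim that the events of each color are consecutive.

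This holds at $K_0$, and it is preserved when events die. Suppose that a colored event $f$ is added. If it inherits its color from the previous event of its train, it is placed next to that event. Otherwise, it inherits its color from its second candidate. After the addition, this candidate is the first live event of the other train, so it is again next to $f$. This proves the claim.

The circle passes from one train to the other in at most two places. Hence **at most two colors occur among the live events of both trains**.

*Uniqueness.* Take two plans with the same signature, and run the process of Lemma 4 from $K_0$. The added events receive the same arcs in both plans. So the live events, labels and colors agree throughout the process.

Suppose that it stops at $(u,v)\neq K$. Plan $\pi_1$ has an arc $(1,e)\to(2,v+1)$ with $e>u$. Therefore, no event $(1,j)$ with $j\le u$ is live in $K$, and none is the parent of an event $(2,k)$ with $k>v$. Each of the five colored chains thus first meets $(u,v)$ either at $(1,u)$ or at a live event of train 2. So at least four colors occur among the live events of train 2 at $(u,v)$.

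By symmetry, $\pi_2$ shows that at least four colors occur among those of train 1. Then at least three of the five colors occur on both trains, a contradiction.

The process therefore reaches $K$. The two plans have the same live events there, with the same labels. As $\lambda=\tau$ on these events, they have the same state. □

## 7 Conclusions

We have shown that a single pair of trains with fixed routes already limits both tools of PPR. Their inequalities describe the precedences of our instances completely. However, unless P = NP, no efficiently separable extension always detects unavoidable delay. Moreover, their number of binary variables is optimal in the worst case, up to a constant factor, among polynomial-size formulations of the hull of precedences and delays. With a uniform positive separation time, the problem is pseudo-polynomial, and NP-hardness begins as soon as this time may exceed three shortest running times by a fixed fraction.

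These are worst-case results, and they do not explain the computations on any particular control area. Our trains meet repeatedly in opposite directions, and Theorems 2 and 3 use separation times far longer than those found in practice. A natural next question is whether the algorithms of Section 6 can supply useful delay bounds for selected pairs of trains during branch and bound.
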